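# Dimension-free iteration bounds for the inner-outer approach to constrained quadratic matrix model updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Quadratic Finite Element Model Updating Problem (QFEMUP) asks for the nearest symmetric second-order model that has a given sparsity pattern and reproduces given eigenpairs. Andretta, Birgin, and Raydan keep the spectrum in a half-plane by adding Rayleigh quotient cuts with a tolerance $\varepsilon$, and prove that finitely many cuts suffice. We make this result quantitative.

If the subproblems are solved globally and the iterates stay within a given Frobenius distance of the original model, the number of iterations has a tower-type bound that does not involve the order $n$ of the matrices. Nevertheless, when ties are resolved unfavorably, it can be exponential in $n$. Choosing the offending eigenvalue in the closed upper half-plane makes the subproblems convex and gives an $O(\varepsilon^{-4})$ bound, whose constant we determine exactly.

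We then introduce a method based on block cuts. If some admissible model is dissipative with a fixed margin, it stops after $O(\chi\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, using at most $\chi^2$ eigenvectors per cut. Here $\chi$ is a scaled ratio between the distance to that model and its margin. For small $\varepsilon$, this order is optimal among methods that move in the span of the cut normals. The model returned is at least as near as every admissible model that is dissipative at the level of the cuts. We do not claim that it is nearest among all stable models.

**Keywords:** Quadratic matrix model updating, quadratic Rayleigh quotient, cutting planes, iteration complexity.

## 1 Introduction

The Quadratic Finite Element Model Updating Problem (QFEMUP) starts from a model of a vibrating structure,

$$M\ddot x(t)+D\dot x(t)+Kx(t)=0, \tag{1}$$

in which $M,D,K\in\mathbb R^{n\times n}$ are symmetric and $M$ is positive definite. Its frequencies and modes are described by the eigenpairs of $\lambda^2M+\lambda D+K$; see [7, 17]. Given $p$ measured eigenpairs, one looks for symmetric matrices $\tilde D$ and $\tilde K$, near $D$ and $K$ and with the same sparsity patterns, whose pencil reproduces the measurements. Since the update moves the other eigenvalues, it is also required that no eigenvalue have real part above a given $\hat\lambda\in\mathbb R$. We call such a model *stable*.

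Earlier approaches freeze the unmeasured eigenpairs [4], use alternating projections [14], or impose semidefiniteness on the coefficients and apply Newton or interior point methods [2, 13]. Andretta, Birgin, and Raydan [1] proposed a scheme that needs one eigenpair per iteration. Building on eigenvector cuts such as those in [11], they use the rightmost eigenpair to produce a constraint at the level $\hat\lambda-\varepsilon$, and then solve the enlarged nonlinear program. Their main result [1, Theorem 3.1] is that the scheme terminates when the entries of $\tilde D$ and $\tilde K$ are confined to a box. The proof is by compactness of the unit sphere of $\mathbb C^n$, so the bound implicit in it is exponential in $n$. We know of no later bound for this scheme.

In this work we first analyze the scheme itself. Let $\mu=\lambda_{\min}(M)$, let $0<\varepsilon\le1$, and suppose that the subproblems are solved globally, with solutions within Frobenius distance $\rho$ of $(D,K)$. We show that the number of iterations is bounded in terms of $\rho/\mu$, $\hat\lambda$, and $\varepsilon$ alone. This bound is very large, and some runs, which exploit ties, do need $2^{\Omega(n)}$ iterations when $\rho^2=n-1$. The cause is the freedom to choose either member of a conjugate pair of eigenvalues. If the one in the upper half-plane is always taken, the subproblems are convex quadratic programs and the bound becomes

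$$\frac{(1+\hat\lambda^2)\rho^2}{\mu^2\varepsilon^4}.$$

The integer part of this number is attained.

We then change the cuts. The new method terminates on every problem with a finite box, possibly by reporting that its cuts are inconsistent. Suppose that some admissible model satisfies two natural semidefinite inequalities with a fixed margin. Then the method returns a stable model in $O(\chi\log(1/\varepsilon))$ iterations as $\varepsilon\to0$, and each cut uses at most $\chi^2$ eigenvectors. The number $\chi$, defined in (12), depends on the distance to that model and on its margin, but not otherwise on $n$, $p$, the sparsity pattern, or the box. For small $\varepsilon$ we prove a matching lower bound, in a class of methods that contains both algorithms.

The closest general results are the following. For convex semi-infinite programs with a strongly convex objective, Oustry and Cerulli [16] obtain an $O(1/k)$ rate after $k$ cuts, under a Slater condition and with nearly most violated cuts. The cuts of [1] need not be convex or nearly most violated. Block eigenvector models come from the spectral bundle method of Helmberg and Rendl [10]. Ding and Grimmer [6] prove its eventual linear convergence under strict complementarity and a condition on the block size, and our Lemma 3.2 is a threshold version of their eigenvalue approximation lemma. Garber [8] obtains a linear rate without complementarity for a different problem, smooth minimization over the semidefinite matrices of unit trace. For smooth constraints, optimal accelerated rates are due to Zhang and Lan [18].

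We borrow the averaging of iterates from accelerated level methods [12, 5], and the aggregated half-space from Haugazeau [9]. What we add is that, in a Frobenius nearness problem, a margin bounds the number of small eigenvalues at *every* iterate. A nonsmooth semidefinite constraint can then be treated at the smooth accelerated rate from the first iteration, with no complementarity, nondegeneracy, or rank assumption.

The paper proceeds as follows. Section 2 states the problem and describes the geometry of the cuts. Section 3 presents the two algorithms and their iteration bounds. Section 4 contains three examples that give the lower bounds, and Section 5 collects some final remarks.

## 2 Mathematical programming formulation

We write $z=(\tilde D,\tilde K)$ for a pair of real symmetric matrices, and set

$$\|z\|^2=\|\tilde D\|_F^2+\|\tilde K\|_F^2,\qquad z^\circ=(D,K),\qquad f(z)=\|z-z^\circ\|^2,$$

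$$Q_z(\lambda)=\lambda^2M+\lambda\tilde D+\tilde K,\qquad Q_z'(\lambda)=2\lambda M+\tilde D .$$

Let $(\lambda_i,x_i)$, $i=1,\dots,p$, be the prescribed eigenpairs. A pair $z$ is *admissible* if three conditions hold: $\tilde D$ and $\tilde K$ vanish wherever $D$ and $K$, respectively, do; their entries lie in $[-U,U]$; and $Q_z(\lambda_i)x_i=0$ for all $i$. We allow $U=\infty$. The admissible pairs form a polyhedron $\mathcal A$, assumed nonempty. The problem is

$$\text{Minimize } f(z)\quad\text{subject to}\quad z\in\mathcal A,\ z\text{ stable}. \tag{2}$$

Throughout, $0<\varepsilon\le1$ and $\beta=\hat\lambda-\varepsilon$. All computations are assumed exact.

If $z$ minimizes $f$ over a closed convex set $\mathcal C$, then every $z'\in\mathcal C$ satisfies the two equivalent inequalities

$$\langle z-z^\circ,z'-z\rangle\ge0,\qquad f(z')\ge f(z)+\|z'-z\|^2. \tag{3}$$

For a unit vector $u\in\mathbb C^n$, the polynomial $q_{z,u}(\theta)=u^*Q_z(\theta)u=m\theta^2+d\theta+k$ has real coefficients, and $m\ge\mu$. Its roots are

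$$\theta_{1}(z,u)=\frac{-d+\sqrt{d^2-4mk}}{2m},\qquad \theta_{2}(z,u)=\frac{-d-\sqrt{d^2-4mk}}{2m},$$

where the square root of a negative number has positive imaginary part. For real $t$, the Cauchy–Schwarz inequality gives

$$|q_{z,u}(t)-q_{z',u}(t)|\le\sqrt{1+t^2}\,\|z-z'\|,\qquad |q'_{z,u}(t)-q'_{z',u}(t)|\le\|z-z'\|. \tag{4}$$

The cuts of [1] are $\Re\theta_1(z,u)\le\beta$ and $\Re\theta_2(z,u)\le\beta$, with $u$ fixed. We say that they are of the *first* and of the *second type*. They have different geometry.

**Lemma 2.1** *Let $t\in\mathbb R$ and $q=q_{z,u}$. Then*

$$\Re\theta_1\le t\iff q'(t)\ge0\ \text{ and }\ q(t)\ge0,$$

$$\Re\theta_2\le t\iff q'(t)\ge0\ \text{ or }\ q(t)\le0 .$$

**Proof.** The numbers $q'(t)/m$ and $q(t)/m$ are the sum and the product of $t-\theta_1$ and $t-\theta_2$. If the roots are not real, the product is positive and the sum is $2(t-\Re\theta_1)=2(t-\Re\theta_2)$, which gives both claims. Otherwise $\theta_2\le\theta_1$. Two real numbers are both nonnegative exactly when their sum and product are nonnegative. They are both negative exactly when their sum is negative and their product is positive. □

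Thus a cut of the first type is an intersection of two half-spaces, while a cut of the second type is a union of two half-spaces. The admissible pairs that satisfy all possible cuts at level $t$ form the closed convex set

$$\mathcal S_t=\{z\in\mathcal A\mid Q_z'(t)\succeq0,\ Q_z(t)\succeq0\}.$$

We call its members *dissipative at level $t$*. Their eigenvalues have real part at most $t$, since each eigenvalue is a root of some $q_{z,u}$. We let $R$ be the distance from $z^\circ$ to $\mathcal S_\beta$.

Conversely, suppose that all eigenvalues of $Q_z$ have real part at most $t$. For real $s>t$ the matrix $Q_z(s)$ is nonsingular, and it is positive definite for large $s$. Hence

$$Q_z(s)\succ0\quad\text{for all } s>t. \tag{5}$$

The inequality $Q_z(t)\succeq0$ is therefore necessary, and dissipativity adds only the condition $2tM+\tilde D\succeq0$. By Lemma 2.1, this condition is also necessary when $M,\tilde D,\tilde K$ are simultaneously diagonalizable by congruence, as happens with proportional damping.

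## 3 Cuts and algorithmic framework

We begin with the method of [1], in our notation. Both algorithms in this section halt without a solution if a subproblem is infeasible. For either one, $N$ denotes the index of the last iterate computed.

**Algorithm 3.1** ([1]). Set $\mathcal C_0=\mathcal A$ and $\kappa\leftarrow0$.

**Step 1.** *Optimization.* Compute a minimizer $z_\kappa$ of $f$ over $\mathcal C_\kappa$.

**Step 2.** *Stability test.* Compute an eigenvalue $\tau$ of $Q_{z_\kappa}$ with largest real part. If $\Re\tau\le\hat\lambda$, return $z_\kappa$.

**Step 3.** *New cut.* Compute a unit eigenvector $u_\kappa$ for $\tau$. Obtain $\mathcal C_{\kappa+1}$ from $\mathcal C_\kappa$ by imposing $\Re\theta_1(z,u_\kappa)\le\beta$ if $\tau=\theta_1(z_\kappa,u_\kappa)$, and $\Re\theta_2(z,u_\kappa)\le\beta$ otherwise. Set $\kappa\leftarrow\kappa+1$ and go to Step 1.

The depth of the cuts is measured by

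$$\delta_1=\frac{\mu\varepsilon^2}{\sqrt{1+\hat\lambda^2}},\qquad \delta_2=\frac{\mu\varepsilon^2}{\sqrt{1+\beta^2}},\qquad \delta=\min\{\delta_1,\delta_2\}.$$

**Lemma 3.1** *The cut added at Step 3 is of the first type if and only if $\Im\tau\ge0$. Every pair $z'$ that satisfies it has $\|z'-z_\kappa\|>\delta_1$ if it is of the first type, and $\|z'-z_\kappa\|>\delta_2$ otherwise.*

**Proof.** Let $q=q_{z_\kappa,u_\kappa}$ and $\tilde q=q_{z',u_\kappa}$. If $\tau$ is real, then (5) with $t=\tau$ shows that $\tau$ is the larger root of $q$, so $\tau=\theta_1$. If $\tau$ is not real, then $\tau=\theta_1$ exactly when $\Im\tau>0$.

For a cut of the first type, $\tilde q(\beta)\ge0$ and $\tilde q'(\beta)\ge0$. Taylor's formula gives $\tilde q(\hat\lambda)\ge\mu\varepsilon^2$ and $\tilde q'(\hat\lambda)\ge2\mu\varepsilon$. Since $\Re\tau>\hat\lambda$, Lemma 2.1 gives $q(\hat\lambda)<0$ or $q'(\hat\lambda)<0$. By (4), $\|z'-z_\kappa\|>\min\{\delta_1,2\mu\varepsilon\}=\delta_1$.

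For a cut of the second type, $\tau$ is not real. Hence $q(\beta)=m|\tau-\beta|^2>\mu\varepsilon^2$ and $q'(\beta)=2m(\beta-\Re\tau)<-2\mu\varepsilon$. On the other hand, $\tilde q(\beta)\le0$ or $\tilde q'(\beta)\ge0$. By (4), $\|z'-z_\kappa\|>\min\{\delta_2,2\mu\varepsilon\}=\delta_2$. □

Define $\Phi(0)=0$ and $\Phi(i+1)=\Phi(i)+2^{\Phi(i)}$. Our first theorem removes the dimension from the termination result of [1]. Part (a) is an energy increment argument, of the kind used for regularity lemmas. Part (b) combines Lemma 3.1 with the estimate that underlies Haugazeau's method [9].

**Theorem 3.1** *Suppose that Algorithm 3.1 computes global minimizers at Step 1, and that $\|z_\kappa-z^\circ\|\le\rho$ for all $\kappa$, where $\rho>0$.*

*(a) In every run, $N<\Phi(\lceil4\rho^2/\delta^2\rceil)$.*

*(b) If Step 2 always chooses $\tau$ with $\Im\tau\ge0$, then every subproblem is a strictly convex quadratic program, and*

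$$N\le\frac{\rho^2}{\delta_1^2}=\frac{(1+\hat\lambda^2)\rho^2}{\mu^2\varepsilon^4}. \tag{6}$$

*Such a $\rho$ exists whenever $U<\infty$. If $\mathcal S_\beta\ne\emptyset$, then for any $U$ all iterates lie within distance $R$ of $z^\circ$, no subproblem is infeasible, and a stable admissible pair is returned.*

**Proof.** The values $v_\kappa=f(z_\kappa)$ are nondecreasing and lie in $[0,\rho^2]$. By Lemma 3.1, any two iterates are more than $\delta$ apart.

(a) By Lemma 2.1, $\mathcal C_j$ is a union of at most $2^j$ convex sets. Suppose that $j+2^j\le N$. The $2^j+1$ iterates $z_j,\dots,z_{j+2^j}$ belong to $\mathcal C_j$, so two of them, say $z_a$ and $z_b$, belong to the same convex set. Their midpoint lies in $\mathcal C_j$, and therefore

$$v_j\le f\Big(\frac{z_a+z_b}2\Big)=\frac{v_a+v_b}2-\frac{\|z_a-z_b\|^2}4<v_{j+2^j}-\frac{\delta^2}4 .$$

By induction, $v_{\Phi(i)}>i\delta^2/4$ whenever $i\ge1$ and $\Phi(i)\le N$. This is impossible for $i=\lceil4\rho^2/\delta^2\rceil$.

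(b) All cuts are of the first type, so each $\mathcal C_\kappa$ is a polyhedron. By (3) and Lemma 3.1, $v_{\kappa+1}>v_\kappa+\delta_1^2$. Summing gives (6).

Finally, $\mathcal A$ is bounded when $U<\infty$. Also $\mathcal S_\beta\subseteq\mathcal C_\kappa$ for all $\kappa$, so $v_\kappa\le R^2$ when $\mathcal S_\beta\neq\emptyset$. □

The rule in (b) costs nothing, because the spectrum is closed under conjugation. It also makes every local minimizer of a subproblem global. Since (6) is sharp (Section 4.1), a better dependence on $\varepsilon$ in the worst case requires different cuts.

To describe them, define the affine matrix function and the violation

$$F(z)=\begin{pmatrix}M^{-1/2}Q_z'(\beta)M^{-1/2}&0\\0&M^{-1/2}Q_z(\beta)M^{-1/2}\end{pmatrix},\qquad g(z)=\max\{0,-\lambda_{\min}(F(z))\}.$$

Then $\mathcal S_\beta=\{z\in\mathcal A\mid g(z)=0\}$, and

$$\|F(z)-F(z')\|_F\le\ell\,\|z-z'\|,\qquad \ell=\frac{1+|\beta|}{\mu}. \tag{7}$$

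By Taylor's formula,

$$Q_z'(\hat\lambda)\succeq\big(2\varepsilon-g(z)\big)M,\qquad Q_z(\hat\lambda)\succeq\big(\varepsilon^2-(1+\varepsilon)g(z)\big)M .$$

Consequently,

$$g(z)\le\varepsilon^2/2\quad\text{implies that $z$ is stable.} \tag{8}$$

**Algorithm 3.2.** Let a threshold $\gamma>0$ be given. Let $z_0$ minimize $f$ over $\mathcal A$. Set $y_0=z_0$, $\bar g\leftarrow g(y_0)$, $j\leftarrow0$, and $\kappa\leftarrow0$.

**Step 1.** *Stability test.* If the rightmost eigenvalue of $Q_{y_\kappa}$ has real part at most $\hat\lambda$, return $y_\kappa$.

**Step 2.** *Block of eigenvectors.* Set $t=2/(j+2)$ and $\hat y_\kappa=(1-t)y_\kappa+tz_\kappa$. Compute a matrix $V_\kappa$ whose orthonormal columns span the eigenvectors of $F(\hat y_\kappa)$ with eigenvalues below $\gamma$.

**Step 3.** *Optimization.* Let $z_{\kappa+1}$ solve

$$\begin{array}{ll}\text{Minimize}&f(z)\\ \text{subject to}&z\in\mathcal A,\quad V_\kappa^TF(z)V_\kappa\succeq0,\quad \langle z_\kappa-z^\circ,z-z_\kappa\rangle\ge0,\end{array} \tag{9}$$

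and set $y_{\kappa+1}=(1-t)y_\kappa+tz_{\kappa+1}$.

**Step 4.** *Restart test.* If $g(y_{\kappa+1})\le\bar g/2$, set $\bar g\leftarrow g(y_{\kappa+1})$ and $j\leftarrow0$. Otherwise set $j\leftarrow j+1$. Set $\kappa\leftarrow\kappa+1$ and go to Step 1.

**Remark.** The matrix $M^{-1/2}$ is never needed. Step 2 asks for the lowest eigenvectors of the symmetric definite pencils $(Q'_{\hat y_\kappa}(\beta),M)$ and $(Q_{\hat y_\kappa}(\beta),M)$. The block cut in (9) states that the compressions of $Q_z'(\beta)$ and $Q_z(\beta)$ to these vectors are positive semidefinite. Problem (9) is convex, and one half-space replaces all earlier cuts, so cuts do not accumulate.

A block cut controls the whole of $F$ up to a second-order term.

**Lemma 3.2** *Let the orthonormal columns of $V$ span the eigenvectors of $F(\hat y)$ with eigenvalues below $\gamma$. If $V^TF(y)V\succeq-sI$ with $s\ge0$, then*

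$$g(y)\le s+\frac{\ell^2}{\gamma}\|y-\hat y\|^2 .$$

**Proof.** Let $E=F(y)-F(\hat y)$. Write a unit vector as $a+b$, with $a$ in the range of $V$ and $b$ orthogonal to it. Then $a^TF(\hat y)b=0$, $b^TF(\hat y)b\ge\gamma\|b\|^2$, and $\|2a+b\|\le2$. Therefore

$$\begin{aligned}(a+b)^TF(y)(a+b)&=a^TF(y)a+b^TF(\hat y)b+b^TE(2a+b)\\&\ge-s+\gamma\|b\|^2-2\|E\|_2\|b\|\ \ge\ -s-\|E\|_2^2/\gamma .\end{aligned}$$

Now use (7). □

The next theorem is our main result.

**Theorem 3.2** *Let Algorithm 3.2 be applied with threshold $\gamma>0$, and let $P=\lceil\log_2\max\{1,2g(z_0)/\varepsilon^2\}\rceil$.*

*(a) If $\|z_\kappa-z^\circ\|\le\rho$ for all $\kappa$, which holds for some $\rho$ whenever $U<\infty$, then*

$$N\le P+\frac{6\,\ell\rho}{\varepsilon\sqrt\gamma}. \tag{10}$$

*If $\mathcal S_\beta\ne\emptyset$, then one can take $\rho=R$, no subproblem is infeasible, and the algorithm returns a stable admissible pair $y_N$ with $\|y_N-z^\circ\|\le R$.*

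*(b) Suppose that some $\bar z\in\mathcal A$ satisfies*

$$Q'_{\bar z}(\beta)\succeq2\gamma M,\qquad Q_{\bar z}(\beta)\succeq2\gamma M, \tag{11}$$

*and let*

$$\chi=\frac{(1+|\beta|)\,\|\bar z-z^\circ\|}{\mu\gamma}. \tag{12}$$

*Then every $V_\kappa$ has at most $\chi^2$ columns, and*

$$N\le\lceil2\chi\rceil\,\Big\lceil\log_2\max\Big\{1,\frac{2\gamma\chi}{\varepsilon^2}\Big\}\Big\rceil. \tag{13}$$

**Proof.** Let $v_\kappa=f(z_\kappa)$ and $L=\ell^2/\gamma$.

*The subproblems.* Each $z_\kappa$ minimizes $f$ over a closed convex set containing $\mathcal S_\beta$. This is clear for $\kappa=0$. If it holds for $\kappa$, then by (3) the half-space in (9) contains $\mathcal S_\beta$. So does the block cut, and the claim holds for $\kappa+1$. In particular, if $\mathcal S_\beta\neq\emptyset$, then (9) is feasible and $v_\kappa\le R^2$.

The half-space constraint gives

$$\|z_{\kappa+1}-z_\kappa\|^2\le v_{\kappa+1}-v_\kappa . \tag{14}$$

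The points $y_\kappa$ and $\hat y_\kappa$ are convex combinations of $z_0,\dots,z_\kappa$. Hence they are admissible, and $f(y_\kappa)\le v_\kappa$.

*One iteration.* Since $F$ is affine,

$$V_\kappa^TF(y_{\kappa+1})V_\kappa=(1-t)V_\kappa^TF(y_\kappa)V_\kappa+tV_\kappa^TF(z_{\kappa+1})V_\kappa\succeq-(1-t)g(y_\kappa)I .$$

Moreover, $y_{\kappa+1}-\hat y_\kappa=t(z_{\kappa+1}-z_\kappa)$. Lemma 3.2 and (14) yield

$$g(y_{\kappa+1})\le(1-t)g(y_\kappa)+Lt^2(v_{\kappa+1}-v_\kappa).$$

Substituting $t=2/(j+2)$ and multiplying by $(j+1)(j+2)$, we obtain

$$(j+1)(j+2)\,g(y_{\kappa+1})\le j(j+1)\,g(y_\kappa)+4L(v_{\kappa+1}-v_\kappa). \tag{15}$$

*One phase.* A *phase* is a maximal sequence of completed iterations that starts with $j=0$ and has no restart before its last iteration. Consider a phase that starts at index $a$, so that $\bar g=g(y_a)$. Suppose that it has at least $J\ge2$ iterations. Summing (15) over the first $J-1$ of them gives

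$$(J-1)J\,g(y_{a+J-1})\le4L(v_{a+J-1}-v_a).$$

No restart has occurred, so $g(y_{a+J-1})>\bar g/2$. Therefore

$$(J-1)^2<\frac{8L\,(v_{a+J-1}-v_a)}{\bar g}. \tag{16}$$

In particular, every phase is finite when the $v_\kappa$ are bounded.

*The number of phases.* Let $\bar g_0,\bar g_1,\dots$ be the values of $\bar g$ in the successive phases. We have $\bar g_0=g(z_0)$ and $\bar g_{i+1}\le\bar g_i/2$. Each $\bar g_i$ exceeds $\varepsilon^2/2$, since otherwise, by (8), the algorithm would have stopped at Step 1. Thus there are at most $P$ phases, and $\sum_i1/\bar g_i\le4/\varepsilon^2$.

*Proof of (a).* Let $J_i$ be the length of phase $i$, and let $\Delta_i$ be the increase of $v_\kappa$ during it. Then $\sum_i\Delta_i\le\rho^2$. By (16) and the Cauchy–Schwarz inequality,

$$N=\sum_iJ_i\le P+\sqrt{8L}\,\sum_i\sqrt{\Delta_i/\bar g_i}\le P+\frac{2\sqrt{8L}\,\rho}{\varepsilon}.$$

This implies (10). The other claims follow from the paragraph on the subproblems.

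*Proof of (b).* Let $\bar R=\|\bar z-z^\circ\|$, so that $\chi=\ell\bar R/\gamma$. If $\bar R=0$, the algorithm stops at once, so assume $\bar R>0$. Condition (11) says that $F(\bar z)\succeq2\gamma I$, and hence $\bar z\in\mathcal S_\beta$. By (3), $\|z_\kappa-\bar z\|\le\bar R$ for all $\kappa$. By convexity, $\|\hat y_\kappa-\bar z\|\le\bar R$ as well.

If $V_\kappa$ has $r$ columns, then

$$V_\kappa^T\big(F(\bar z)-F(\hat y_\kappa)\big)V_\kappa\succeq\gamma I_r .$$

Taking Frobenius norms and using (7), we get $\gamma\sqrt r\le\ell\bar R$, that is, $r\le\chi^2$. By (7) we also have $g(z_0)\le\ell\bar R=\gamma\chi$. Thus $P$ is at most the second factor in (13).

It remains to bound the length of a phase that starts at index $a$. Put $s=\bar g/(\bar g+2\gamma)$. Then $F((1-s)y_a+s\bar z)\succeq0$, so this combination belongs to $\mathcal S_\beta$. By convexity of $f$,

$$R^2\le(1-s)f(y_a)+s\bar R^2\le v_a+\frac{\bar R^2\,\bar g}{2\gamma}.$$

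Since $v_{a+J-1}\le R^2$, inequality (16) gives $(J-1)^2<4L\bar R^2/\gamma=4\chi^2$. Every phase therefore has at most $\lceil2\chi\rceil$ iterations, and (13) follows. □

Hypothesis (11) holds uniformly in $\varepsilon$ as soon as there is a fixed margin. Indeed, let $\bar z\in\mathcal S_{\hat\lambda-2\sigma}$, where $\varepsilon\le\sigma\le1$. Taylor's formula gives $Q'_{\bar z}(\beta)\succeq2\sigma M$ and $Q_{\bar z}(\beta)\succeq\sigma^2M$. So (11) holds with $\gamma=\sigma^2/2$, and

$$\chi\le\frac{2(2+|\hat\lambda|)\,\|\bar z-z^\circ\|}{\mu\sigma^2}.$$

The block size is then bounded independently of $\varepsilon$, and $N=O(\log(1/\varepsilon))$. The algorithm does not need to know $\bar z$ or $\chi$.

## 4 Worst-case examples

We now turn to lower bounds. In all examples $U=\infty$ and $p=1$. The prescribed eigenvector is $e_n$, and the last coordinate is decoupled from the others. Examples 2 and 3 use positive values of $\hat\lambda$, which the setting of [1] permits.

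### 4.1 Example 1.

This example shows that (6) is sharp for all $\hat\lambda$, $\varepsilon$, and $\mu$. Let $r\ge1$, $n=r+1$, and $M=\mu I$. Let $D$ and $K$ be diagonal, with

$$(d_{ii},k_{ii})=\mu(-2\beta,\beta^2)-t_i(\hat\lambda,1),\qquad i=1,\dots,r.$$

The numbers $t_i$ are distinct, larger than $t_*=\mu\varepsilon^2/(1+\hat\lambda^2)$, and chosen so that none of these entries vanishes. For some $c<\min\{0,\beta\}$, set $(d_{nn},k_{nn})=\mu(-2c,c^2)$ and prescribe the eigenpair $(c,e_n)$.

The polynomial of coordinate $i\le r$ is $\mu(\theta-\beta)^2-t_i(\hat\lambda\theta+1)$. It is negative at $\hat\lambda$, so it has exactly one root above $\hat\lambda$. These $r$ roots are distinct, because two of the polynomials can only share the root $\beta$. Hence every cut of Algorithm 3.1 uses a coordinate vector $e_i$.

By Lemma 2.1, this cut confines $(\tilde d_{ii},\tilde k_{ii})$ to a wedge with vertex $\mu(-2\beta,\beta^2)$ and inner normals $(1,0)$ and $(\beta,1)$. Since $(\hat\lambda,1)=\varepsilon(1,0)+(\beta,1)$, the nearest point of the wedge is its vertex. Each iteration therefore stabilizes one coordinate and leaves the others unchanged. It follows that $N=r$ and $R^2=(1+\hat\lambda^2)\sum_it_i^2$.

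As the $t_i$ decrease to $t_*$, the ratio $R^2/\delta_1^2$ decreases to $r$. For $t_i$ close to $t_*$, every run has $N=\lfloor R^2/\delta_1^2\rfloor$.

### 4.2 Example 2.

This example shows that no polynomial bound holds without the rule $\Im\tau\ge0$.

**Theorem 4.1** *Let $\hat\lambda=\varepsilon<1/2$, and let $n=396s+1$ with $s$ a positive integer. There is an instance with $M=I$, diagonal $D$ and $K$, and $R^2=n-1$, on which some run of Algorithm 3.1 with global minimizers has $N\ge2^{s}$.*

**Proof.** Here $\beta=0$. Let $r=198s$, so that $n=2r+1$. Take

$$D=\operatorname{diag}(-1,\dots,-1,3),\qquad K=\operatorname{diag}(1,\dots,1,2),$$

and prescribe $(-1,e_n)$. The nearest point of $\mathcal S_0$ replaces each $-1$ by $0$, so $R^2=n-1$. Write $d_i,k_i$ for the diagonal entries of $\tilde D,\tilde K$, and group the coordinates in pairs $(i,r+i)$, $i=1,\dots,r$.

An unmodified pair has the double eigenvalues $(1\pm\mathrm i\sqrt3)/2$. Choose $\tau=(1-\mathrm i\sqrt3)/2$ and $u=\sqrt{2/3}\,e_i+\sqrt{1/3}\,e_{r+i}$. The resulting cut is

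$$2d_i+d_{r+i}\ge0\qquad\text{or}\qquad2k_i+k_{r+i}\le0 .$$

There are exactly two nearest ways to satisfy it, each at cost $9/5$:

| State | $(d_i,k_i)$ | $(d_{r+i},k_{r+i})$ | Largest real part of an eigenvalue |
|---|---|---|---|
| I | $(1/5,\,1)$ | $(-2/5,\,1)$ | $1/5$ |
| II | $(-1,\,-1/5)$ | $(-1,\,2/5)$ | $\tau_*=(1+\sqrt{9/5})/2$ |

In the first $r$ iterations, let Step 1 put all the pairs treated so far in state I. This is a global minimizer, because the subproblem separates over the pairs. The unmodified pairs then carry the rightmost eigenvalues, so we can treat the pairs one after another.

After $r$ cuts, the global minimizers are the points $z^S$, $S\subseteq\{1,\dots,r\}$, in which the pairs of $S$ are in state II and the others are in state I. If $S\ne\emptyset$, the rightmost eigenvalue of $z^S$ is $\tau_*$, and $|S|^{-1/2}\sum_{i\in S}e_i$ is an eigenvector. The corresponding cut is

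$$\sum_{i\in S}d_i\ge0\qquad\text{and}\qquad\sum_{i\in S}k_i\ge0. \tag{17}$$

Let $|S|=6s$ and $c=|S\cap S'|\le s$. At $z^{S'}$, the two sums equal $6(s-c)/5$ and $6s-6c/5$. Thus $z^{S'}$ satisfies (17).

Now split $\{1,\dots,r\}$ into $6s$ groups of $33$ elements, and consider the $33^{6s}$ sets with one element in each group. The number of such sets that meet a given one in more than $s$ elements is at most

$$\binom{6s}{s}33^{5s}\le(6e)^s\,33^{5s}\le2^{-s}\,33^{6s}.$$

A greedy choice gives sets $S_1,\dots,S_{2^s}$ whose pairwise intersections have at most $s$ elements. Each $z^{S_j}$ satisfies the cuts (17) of the earlier sets, so it is still a global minimizer after they are added. The algorithm may therefore visit these $2^s$ unstable points in turn. □

This run uses the freedom that Algorithm 3.1 leaves in choosing among minimizers and among eigenvectors. On the same instance, the rule $\Im\tau\ge0$ gives $N\le2(n-1)/\varepsilon^4$ under all such choices, and Algorithm 3.2 with $\gamma=1/2$ gives $N=1$.

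### 4.3 Example 3.

The last example shows that the order of (13) is optimal in a natural class of methods. Since $U=\infty$, the set $\mathcal A$ is affine. Let $z_0$ minimize $f$ over it.

A *span method* maintains a subspace $\mathcal L_\kappa$, with $\mathcal L_0=\{0\}$. At iteration $\kappa$ it selects a point $y\in z_0+\mathcal L_\kappa$. It may compute eigenvectors of $Q_y$ for eigenvalues with real part above $\hat\lambda$, and eigenvectors of $(Q_y'(\beta),M)$ and $(Q_y(\beta),M)$ for eigenvalues below $\gamma$. It obtains $\mathcal L_{\kappa+1}$ by adjoining the gradients along $\mathcal A$ of the functions $z\mapsto u^T\tilde Dv$ and $z\mapsto u^T\tilde Kv$. Here $u$ and $v$ range over the real and imaginary parts of all the vectors computed so far. After $N$ iterations it returns a point of $z_0+\mathcal L_N$.

Algorithm 3.1 with global minimizers and Algorithm 3.2 are span methods. Indeed, $f(z)=f(z_0)+\|z-z_0\|^2$ on $\mathcal A$, and their constraints are unchanged by moves within $\mathcal A$ orthogonal to $\mathcal L_{\kappa+1}$.

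The proof below embeds a trust-region problem in the QFEMUP. It then applies the classical Chebyshev argument [15], which was used for trust-region problems in [3].

**Theorem 4.2** *Let $\chi_0\ge32$ and $0<\varepsilon\le\chi_0^{-8}$. There is an instance with $\beta=1$ that satisfies (11) with $\gamma=1/2$ and $\chi\le\chi_0$, on which every span method needs at least*

$$\Big\lfloor\frac{\chi_0}{256}\ln\frac1\varepsilon\Big\rfloor$$

*iterations to return a stable pair within distance $R$ of $z^\circ$.*

**Proof.** Let $\nu=(\chi_0/16)^2\ge4$ and $h=\lfloor\sqrt\nu\,\ln(1/\varepsilon)/16\rfloor\ge1$. Thus $h$ is the claimed bound.

*The instance.* Let $1=s_0<\dots<s_h=\nu$ be the extreme points of the Chebyshev polynomial $T_h$, mapped affinely from $[-1,1]$ to $[1,\nu]$. Define a positive unit vector $\omega\in\mathbb R^{h+1}$ by

$$\omega_i^2=\frac1{(h+1)s_i}\quad(1\le i\le h),\qquad \omega_0^2=1-\sum_{i=1}^h\omega_i^2 .$$

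Then $\omega_i^2\ge1/((h+1)\nu)$ for all $i$, and $\sum_is_i\omega_i^2\le2$.

Put $m_i=\nu/s_i$ and $w_i^\circ=(1+s_i)\omega_i$. Take $n=h+3$, $M=\operatorname{diag}(1,m_0,\dots,m_h,1)$, and $D=0$. Let the first row and column of $K$ be

$$(0,\sqrt{m_0}\,w_0^\circ,\dots,\sqrt{m_h}\,w_h^\circ,0),$$

and let its other entries vanish. Prescribe the eigenpair $(0,e_n)$.

The admissible pairs are obtained by replacing $w^\circ$ with an arbitrary $w\in\mathbb R^{h+1}$, and

$$f(w)=2\sum_im_i(w_i-w_i^\circ)^2.$$

The matrix $M^{-1/2}\tilde KM^{-1/2}$ has eigenvalues $\pm\|w\|_2$ and $0$. Hence $\mathcal S_\beta=\{\|w\|_2\le1\}$, and $w$ is stable if and only if $\|w\|_2\le(1+\varepsilon)^2$. The point $w=0$ satisfies (11) with $\gamma=1/2$. Since $\mu=1$ and

$$f(0)=2\nu\sum_i\frac{(1+s_i)^2}{s_i}\,\omega_i^2\le8\nu\sum_is_i\omega_i^2\le16\nu,$$

we have $\chi=4\sqrt{f(0)}\le\chi_0$.

*A successful output is near $\omega$.* Completing squares gives

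$$f(w)+2\nu\|w\|_2^2=f(\omega)+2\nu+2\sum_i(m_i+\nu)(w_i-\omega_i)^2 .$$

Since $R^2\le f(\omega)$, every stable $w$ with $f(w)\le R^2$ satisfies

$$\|w-\omega\|_2^2\le\|w\|_2^2-1\le(1+\varepsilon)^4-1\le15\varepsilon. \tag{18}$$

*The reachable points.* At a point $w$, every eigenvector available to a span method is a multiple of $M^{-1/2}(\|w\|_2,-w^T,0)^T$. For two such vectors $u$ and $v$, computed at $w'$ and $w''$, the function $u^T\tilde Kv$ is a multiple of

$$w\mapsto w^T\big(\|w'\|_2\,w''+\|w''\|_2\,w'\big).$$

The Frobenius metric is $2\sum_im_iw_i^2$. So the gradient of this function lies in the span of $\Sigma w'$ and $\Sigma w''$, where $\Sigma=\operatorname{diag}(s_0,\dots,s_h)$. Here $z_0=z^\circ$, and induction gives

$$\mathcal L_\kappa\subseteq\operatorname{span}\{\Sigma w^\circ,\dots,\Sigma^\kappa w^\circ\}.$$

After fewer than $h$ iterations, the output is therefore $w=\pi(\Sigma)w^\circ$ for a polynomial $\pi$ of degree less than $h$. Then $\omega_i-w_i=\varphi(s_i)\omega_i$, where $\varphi(s)=1-(1+s)\pi(s)$ has degree at most $h$ and $\varphi(-1)=1$.

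*The Chebyshev estimate.* The values at $-1$ of the Lagrange basis polynomials for the nodes $s_i$ alternate in sign. The transplanted Chebyshev polynomial takes the alternating values $\pm1$ at these nodes. Interpolation therefore gives

$$1=\varphi(-1)\le\max_i|\varphi(s_i)|\;T_h\Big(1+\frac4{\nu-1}\Big).$$

Since $\operatorname{arccosh}(1+x)\le\sqrt{2x}$, the last factor is at most $e^{4h/\sqrt\nu}\le\varepsilon^{-1/4}$. It follows that

$$\|w-\omega\|_2^2\ge\frac{\sqrt\varepsilon}{(h+1)\nu}.$$

Together with (18), this requires $15(h+1)\nu\sqrt\varepsilon\ge1$. However, $h+1\le\sqrt\nu\,\ln(1/\varepsilon)/8$ and $\ln(1/\varepsilon)\le3\varepsilon^{-1/8}$, so

$$15(h+1)\nu\sqrt\varepsilon\le\frac{45}{8}\,\nu^{3/2}\varepsilon^{3/8}=\frac{45}{8\cdot16^3}\,\chi_0^3\,\varepsilon^{3/8}<1 .$$

Hence at least $h$ iterations are needed. □

For these parameters, (13) is $O(\chi_0\log(1/\varepsilon))$. Thus Algorithm 3.2 is optimal among span methods, up to an absolute constant factor.

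## 5 Final remarks

We have replaced finite termination of the inner-outer approach by explicit bounds in which the order of the matrices does not appear. With the upper half-plane rule, the worst case of the original algorithm is known exactly. With block cuts and a margin, the dependence on the tolerance is logarithmic, and the block size is bounded independently of it.

The results have some limits. They count outer iterations in exact arithmetic, and the quantities $\rho/\mu$ and $\chi$ may themselves grow when a mesh is refined. The computed model is compared with $\mathcal S_\beta$, so a nearer solution of (2) may exist, for instance one with $2\beta M+\tilde D$ indefinite. The set $\mathcal S_\beta$ may also be empty. This happens when a prescribed eigenvalue has real part $\hat\lambda$, as in the experiments of [1]. In that case the bounds of Theorem 3.1 and Theorem 3.2(a) still hold, but a subproblem may be infeasible, and Theorem 3.2(b) does not apply.

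Finally, for unrestricted runs of Algorithm 3.1, we leave open the gap between the tower-type bound of Theorem 3.1(a) and the exponential example of Theorem 4.1.
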